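# Individual Representation in Growing Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual representation (IR) asks that every member of a cohesive group of voters approves as many winners as the group deserves. Brill, Israel, Micha, and Peters showed that, on voter interval profiles, IR can be approximated with multiplicative factor 2 and additive loss 4. We determine how much of this guarantee survives when the committee must also be stable under enlargement, or proportional for groups. Suppose that committees of sizes $1,\dots,K$ are needed and that adding a seat may unseat at most $r$ members. For factor $2+\varepsilon$ with $0\le\varepsilon\le1$, the optimal additive loss on voter interval profiles is
$$\Theta\left(1+\frac{\log\min\{K,1/\varepsilon\}}{\log(r+2)}\right).$$
In particular, factor 2 with constant loss is incompatible with committee monotonicity. Moreover, every rule with the $(2,4)$ guarantee must, on some profile, unseat $\Omega(K^{1/7})$ members per added seat on average. The proof extends Schmidt's theorem on irregularities of distribution to point sets with deletions. We also show that, on this domain, factor $\alpha$ for IR and factor $\gamma$ for extended justified representation can be guaranteed together, with constant additive losses, if and only if $\alpha\ge2$ and $1/\alpha+1/\gamma\le1$.

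## 1 Introduction

We study elections in which $n$ voters use approval ballots to choose a committee of $k$ candidates (Lackner and Skowron, 2023). Most proportionality axioms for this setting protect groups. For instance, *extended justified representation* (EJR) is content when one member of each cohesive group approves enough winners (Aziz et al., 2017). Brill, Israel, Micha, and Peters (2022) introduced *individual representation* (IR), which makes this promise to every member.

On unrestricted profiles, IR admits no nontrivial approximation. The main positive result of Brill et al. (2022) concerns *voter interval* (VI) profiles. There, a $(2,4)$-IR committee always exists: a voter who is entitled to $f$ representatives gets at least $f/2-2$. Their lower-bound example shows that the factor 2 cannot be reduced. They also check, rule by rule, that the common voting rules miss this guarantee. This raises the question whether the guarantee can be combined with the properties for which those rules are valued.

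One such property is *committee monotonicity*: adding a seat should not cost any winner her place. It is needed whenever the output is a ranking (Skowron et al., 2017). In party-list apportionment it comes for free, since the D'Hondt method is monotone and satisfies lower quota (Balinski and Young, 1982). For approval ballots it is compatible with proportional justified representation (Brill et al., 2024), although not with justified representation and Pareto optimality together (Becker and Frank, 2026). We measure departures from monotonicity by the *turnover*, the number of members who lose their seat when the committee grows by one. A second such property is EJR, which follows from exact IR but not from its approximations.

In this paper, we determine the cost of each property. The following table lists the main cases. All entries refer to VI profiles.

| Additional requirement | IR factor | Optimal additive loss |
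|---|---|---|
| committee monotonicity, sizes up to $K$ | $2$ | $\Theta(\log K)$ |
| committee monotonicity, all sizes | $2+\varepsilon$, with $0<\varepsilon\le1$ | $\Theta(1+\log(1/\varepsilon))$ |
| turnover at most $r$, sizes up to $K$ | $2$ | $\Theta(1+\log K/\log(r+2))$ |
| EJR, size $k$ | any constant | $\Theta(k)$ |

At factor 2, a constant additive loss forces polynomial turnover. For the $(2,4)$ guarantee, we show that the optimal average turnover lies between $\Omega(K^{1/7})$ and $O(K^{1/2})$. We also find all pairs of approximation factors for IR and EJR that can be guaranteed together with constant additive losses.

The lower bounds come from one family of one-dimensional Euclidean profiles. On these profiles, factor 2 forces the committee to be spread evenly along the line. Schmidt (1972) proved that a sequence of $T$ points in the unit interval has an initial segment with discrepancy $\Omega(\log T)$, and the sequence of van der Corput (1935) matches this bound. Their results suffice for turnover zero. For positive turnover we extend both: if $r$ points may be deleted at each step, the optimal discrepancy is $\Theta(1+\log T/\log(r+2))$. We are not aware of an earlier version of this statement. Smirnov and Vershynin (2025) also move points to reduce discrepancy, but they modify a single random sample.

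Other recent work on IR concerns a fixed committee size. Ai and Tao (2026) prove that deciding whether an IR committee exists is $\Theta_2^p$-complete. Chingoma et al. (2026) optimize the weaker notion of semi-strong justified representation, also on VI profiles.

## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$. There is a set $N=[n]$ of voters and a set $C$ of $m$ candidates. A *profile* $A=(A_1,\dots,A_n)$ lists the set $A_i\subseteq C$ approved by each voter. A *committee* for the election $(A,k)$ consists of exactly $k$ candidates. For $S\subseteq C$, let $N(S)=\{i\in N:S\subseteq A_i\}$.

A group of voters is *$\ell$-cohesive* if it has at least $\ell n/k$ members and they approve at least $\ell$ common candidates. The *entitlement* of voter $i$ at size $k$ is
$$f_i(k)=\max\{|S| : S\subseteq A_i,\ |N(S)|\ge|S|\,n/k\}.$$
Note that $f_i(k)\le k$.

**Definition 1.** Let $\alpha,\gamma\ge1$ and $\beta,\delta\ge0$. A committee $W$ for $(A,k)$ provides

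- *$(\alpha,\beta)$-IR* if $\alpha|W\cap A_i|+\beta\ge f_i(k)$ for every voter $i$;
- *$(\gamma,\delta)$-EJR* if, for every integer $\ell\ge1$, every $\ell$-cohesive group contains a voter $i$ with $\gamma|W\cap A_i|+\delta\ge\ell$.

The first notion is due to Brill et al. (2022). IR and EJR are the cases with parameters $(1,0)$.

**Definition 2 (Voter Interval).** A profile satisfies *VI* if the voters can be ordered so that the supporters of each candidate are consecutive.

Such an order can be found in polynomial time (Elkind and Lackner, 2015). We fix one, independently of $k$, and number the voters accordingly.

We write $|I|$ for the length of a real interval $I$, and $\operatorname{frac}(x)=x-\lfloor x\rfloor$. The total variation of a function $h$ on $[0,1)$ is denoted by $\operatorname{Var}(h)$. Sizes, intersections, and differences of multisets respect multiplicities.

## 3 Committee Turnover

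We now define turnover and state our two results about it. This section proves the lower bounds, and Section 4 proves the upper bounds.

**Definition 3 (Turnover).** A *committee sequence* of length $K\le m$ is a tuple $(W_1,\dots,W_K)$ of candidate sets with $|W_k|=k$. Put $r_k=|W_k\setminus W_{k+1}|$. The *turnover* of the sequence is $\max_{k<K}r_k$, and its *average turnover* is $\frac1K\sum_{k<K}r_k$. The sequence provides $(\alpha,\beta)$-IR if each $W_k$ does so for $(A,k)$.

Every committee-monotone rule yields a sequence with turnover zero.

Let $\beta^*(K,\varepsilon,r)$ be the infimum of all $\beta$ with the following property: every VI profile with at least $K$ candidates has a committee sequence of length $K$ and turnover at most $r$ that provides $(2+\varepsilon,\beta)$-IR. We read $1/0$ as $\infty$.

**Theorem 1.** *For all integers $K\ge3$ and $r\ge0$, and all $\varepsilon\in[0,1]$,*
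$$\beta^*(K,\varepsilon,r)=\Theta\left(1+\frac{\log\min\{K,1/\varepsilon\}}{\log(r+2)}\right),$$
*where the implied constants are absolute.*

For a fixed additive loss we obtain explicit exponents, and the lower bound holds even on average.

**Theorem 2.** *Fix an integer $\beta\ge2$, and let $K\to\infty$.*

1. *There are VI profiles on which every $(2,\beta)$-IR committee sequence of length $K$ has average turnover $\Omega\big(K^{1/\lfloor3(\beta+1)/2\rfloor}\big)$.*
2. *Every VI profile with at least $K$ candidates has a $(2,\beta)$-IR committee sequence of length $K$ with average turnover $O\big(K^{1/\lfloor\beta/2\rfloor}\big)$.*

*The implied constants depend only on $\beta$.*

### 3.1 The Window Profile

In the following profile, each voter approves a window of fixed width on a line. Almost all windows contain the middle of the line. The few remaining voters have large entitlements, because their windows overlap those of the majority.

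**Definition 4 (Window Profile).** Given $K\ge1$, let $M=20K$. The profile $A^K$ has $K$ candidates at each of the *positions* $1,\dots,2M-1$. Its voters have *types* $1,\dots,3M-2$. A voter of type $z$ approves the candidates at the positions $p$ with $z-M<p\le z$. The types $M,\dots,2M-1$ are *central* and have $2M$ voters each. Every other type has one voter.

Ordering the voters by type shows that $A^K$ satisfies VI. It also belongs to the narrower dichotomous uniformly Euclidean domain: place each candidate at its position, place type $z$ at $z-(M-1)/2$, and use the approval radius $(M-1)/2$. The number of voters is $n=2M^2+2M-2<2M(M+1)$.

For a committee $W$ and $s\in[0,1)$, put $z=\lfloor sM\rfloor$. Let $X(W,s)$, $Y(W,s)$, and $Z(W,s)$ count the members of $W$ whose position $p$ satisfies
$$p\le z,\qquad z<p\le z+M,\qquad p>z+M,$$
respectively. These three numbers sum to $|W|$. They are the numbers of winners approved by the types $z$, $z+M$, and $z+2M$, whenever these types exist.

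**Lemma 3.** *Let $k\le K$, let $W$ provide $(\alpha,\beta)$-IR for $(A^K,k)$, and put $\hat\beta=\beta+1.1$. For every $s\in[0,1)$,*
$$\alpha X(W,s)\ge ks-\hat\beta,\qquad \alpha Y(W,s)\ge k-\hat\beta,\qquad \alpha Z(W,s)\ge k(1-s)-\hat\beta.$$

*Proof.* Position $p$ is approved by exactly $y=\min\{p,2M-p\}$ central types. Its supporters therefore make up at least a fraction $y/(M+1)\ge(y-1)/M$ of the electorate. The position carries $K\ge k$ candidates, so each supporter $i$ has $f_i(k)\ge\lfloor k(y-1)/M\rfloor$. Hence
$$\alpha|W\cap A_i|\ge k(y-1)/M-1-\beta.$$
With $z=\lfloor sM\rfloor$, we apply this inequality to

- type $z$ and position $z$, where $y=z\ge sM-1$;
- type $z+M$ and position $M$, where $y=M$;
- type $z+2M$ and position $z+M+1$, where $y=M-z-1\ge(1-s)M-1$.

If the first or third type does not exist, then its $y$ is $0$ and the right-hand side is negative, so the bound on $X$ or $Z$ holds trivially. The lemma follows from $2k/M\le0.1$. ∎

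The right-hand sides in Lemma 3 sum to $2k-3\hat\beta$. For $\alpha=2$, all three inequalities must therefore be nearly tight, for every $s$.

**Corollary 4.** *Let $k\le K$ and $\varepsilon\ge0$. If $W$ provides $(2+\varepsilon,\beta)$-IR for $(A^K,k)$, then for every $s\in[0,1)$,*
$$-\frac{\hat\beta}2-\frac{\varepsilon k}2\ \le\ X(W,s)-\frac{ks}2\ \le\ \hat\beta+\frac{\varepsilon k}2 .$$

*Proof.* Since $X\le k$ and $Y+Z\le k$, Lemma 3 gives $2X\ge ks-\hat\beta-\varepsilon k$ and $2(Y+Z)\ge2k-ks-2\hat\beta-\varepsilon k$. Substitute $Y+Z=k-X$ in the second inequality. ∎

### 3.2 Irregularities of Distribution with Deletions

Next, we show that a growing point set cannot stay evenly spread unless it changes quickly. One should think of $F_t(s)$ below as the number of points to the left of $s$ at time $t$. Each insertion or deletion then adds at most one unit of total variation.

**Theorem 5.** *Let $j,q,\rho$ be positive integers, and let $\mathcal T$ be a set of $T=q^{2j}\rho^{j-1}$ consecutive integers. For $t\in\mathcal T$, let $F_t:[0,1)\to\mathbb Z$ be a step function, and put $D_t(s)=F_t(s)-ts$. If*
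$$\sum_{t:\ t,\,t+1\in\mathcal T}\operatorname{Var}(D_{t+1}-D_t)\le\rho T,$$
*then some $s\in[0,1)$ satisfies*
$$\max_{t\in\mathcal T}D_t(s)-\min_{t\in\mathcal T}D_t(s)\ \ge\ j\left(1-(28/q)^{1/3}\right).$$

As in the work of Schmidt (1972) and Tijdeman and Wagner (1980), we track the average oscillation of $D_t$ over longer and longer time blocks; see also Larcher (2015). To handle deletions, we compare the minima over two blocks *modulo 1*. Whatever happens between the blocks changes $F_t$ by an integer and drops out of this comparison.

We use the function
$$\varphi(x)=\operatorname{frac}(x)^2-\operatorname{frac}(x)+\tfrac16 .$$
It has period 1 and mean zero, it is 1-Lipschitz, and it is at most $1/6$. The next lemma is a variant of the inequality of LeVeque (1965).

**Lemma 6.** *For real numbers $x_1,\dots,x_B$, let $\Phi=B^{-2}\sum_{a,b\in[B]}\varphi(x_a-x_b)$. Then $\Phi\ge0$ and*
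$$\frac1B\sum_{a}x_a-\min_a x_a\ \ge\ \frac12-\Big(\frac32\Phi\Big)^{1/3}.$$

*Proof.* Let $\psi(x)=\operatorname{frac}(x)-1/2$. Direct integration gives
$$\int_0^1\psi(x+y)\psi(x'+y)\,dy=\tfrac12\varphi(x-x').$$
Thus $e(y)=\frac1B\sum_a\psi(x_a+y)$ satisfies $\int_0^1e(y)^2\,dy=\Phi/2$, and in particular $\Phi\ge0$.

Translate the numbers so that their minimum is $0$, and write their mean as $1/2-\eta$. We may assume $0<\eta\le1/2$. For $0\le y\le\eta$ we have $\operatorname{frac}(x_a+y)\le x_a+y$, and hence $e(y)\le y-\eta\le0$. Therefore $\Phi/2\ge\int_0^\eta(\eta-y)^2\,dy=\eta^3/3$. ∎

*Proof of Theorem 5.* We first note that, for every nonzero integer $\omega$ and every function $h$ of bounded variation,
$$\left|\int_0^1\varphi(\omega s+h(s))\,ds\right|\le\frac{\operatorname{Var}(h)}{|\omega|}.\tag{1}$$
To see this, cut $[0,1)$ into $|\omega|$ equal pieces. If $h$ is replaced on a piece by its value at the left endpoint, the integral over that piece vanishes. The replacement changes the integrand by at most the variation of $h$ on the piece. Summing over the pieces gives (1).

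Put $B_1=q^2$ and $B_2=\dots=B_j=\rho q^2$. Let $L_0=1$ and $L_i=B_1\cdots B_i$, so that $L_j=T$. The *blocks of level $i$* partition $\mathcal T$ into runs of $L_i$ consecutive integers. For a block $J$, let
$$V(J)=\sum_{t:\ t,\,t+1\in J}\operatorname{Var}(D_{t+1}-D_t).$$
The average of $V(J)$ over the blocks of level $i$ is at most $\rho L_i$, and it is zero for $i=0$. Define
$$H_i=\mathbb E\Big[\max_{t\in J}D_t(s)-\min_{t\in J}D_t(s)\Big],$$
where the level-$i$ block $J$ and the point $s\in[0,1)$ are uniform and independent. Since $H_0=0$, it suffices to prove
$$H_i-H_{i-1}\ge1-(28/q)^{1/3}\qquad\text{for all }i\in[j].\tag{2}$$

Fix $i$, and write $B=B_i$ and $L=L_{i-1}$. Let $J$ be a block of level $i$. Let $J_1,\dots,J_B$ be its subblocks of level $i-1$, in order, and let $t_a$ be the first element of $J_a$. Put
$$x_a(s)=\min_{t\in J_a}D_t(s),\qquad h_a=x_a-D_{t_a}.$$
The function $h_a$ is the minimum of the functions $D_t-D_{t_a}$ over $t\in J_a$. So, for all $s$ and $s'$,
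$$|h_a(s)-h_a(s')|\le\sum_{t:\ t,\,t+1\in J_a}\big|(D_{t+1}-D_t)(s)-(D_{t+1}-D_t)(s')\big|,$$
which implies $\operatorname{Var}(h_a)\le V(J_a)$. Because the $F_t$ take integer values,
$$x_a(s)-x_b(s)\equiv(b-a)Ls+h_a(s)-h_b(s)\pmod 1 .$$
For $a\ne b$, inequality (1) now yields
$$\int_0^1\varphi(x_a(s)-x_b(s))\,ds\le\frac{V(J_a)+V(J_b)}{|a-b|\,L}.\tag{3}$$

Let $\Phi(J,s)$ be the quantity of Lemma 6 for $x_1(s),\dots,x_B(s)$. We split the pairs $(a,b)$ into two kinds.

- The pairs with $|a-b|<B/q$ form at most a fraction $2/q$ of all pairs, as $B/q$ is an integer. Since $\varphi\le1/6$, they contribute at most $1/(3q)$ to $\mathbb E[\Phi]$.
- For the remaining pairs we use (3). If $i=1$, they contribute at most $0$. If $i\ge2$, they contribute at most $2\rho L/((B/q)L)=2/q$.

Hence $\mathbb E[\Phi]\le7/(3q)$. Lemma 6 and the concavity of the cube root give
$$\mathbb E\Big[\frac1B\sum_a\min_{t\in J_a}D_t(s)-\min_{t\in J}D_t(s)\Big]\ge\frac12-\Big(\frac7{2q}\Big)^{1/3}.$$
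The same argument applies to $-D_t$, with only the sign of $(b-a)L$ changed. It gives
$$\mathbb E\Big[\max_{t\in J}D_t(s)-\frac1B\sum_a\max_{t\in J_a}D_t(s)\Big]\ge\frac12-\Big(\frac7{2q}\Big)^{1/3}.$$
The sum of these two inequalities is (2). ∎

### 3.3 Lower Bounds

We now apply Theorem 5 to committees for the window profile.

**Proposition 7.** *Let $j,q\ge1$ and $r\ge0$ be integers, let $\varepsilon\ge0$, and put $T=q^{2j}(4r+3)^{j-1}$. Let $(W_1,\dots,W_K)$ provide $(2+\varepsilon,\beta)$-IR for $A^K$. Suppose that a set $U\subseteq[K]$ of $2T$ consecutive sizes satisfies $\sum_{k:\,k,k+1\in U}r_k\le2rT$. Then*
$$\tfrac32(\beta+1.1)+\varepsilon\max U\ \ge\ j\left(1-(28/q)^{1/3}\right).$$

*Proof.* The set $\mathcal T=\{t\in\mathbb Z:2t\in U\}$ consists of $T$ consecutive integers. Let $F_t(s)=X(W_{2t},s)$. Each committee member contributes to $F_t$ a step function of variation at most 1. The symmetric difference of $W_k$ and $W_{k+1}$ has $2r_k+1$ elements, and the term $-s$ has variation 1. Therefore
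$$\operatorname{Var}(D_{t+1}-D_t)\le3+2r_{2t}+2r_{2t+1},$$
and Theorem 5 applies with $\rho=4r+3$. On the other hand, Corollary 4 confines all values $D_t(s)$ to an interval of length $\frac32\hat\beta+\varepsilon\max U$. ∎

*Proof of the lower bound in Theorem 1.* Suppose that a sequence of length $K$ and turnover at most $r$ provides $(2+\varepsilon,\beta)$-IR for $A^K$. Put
$$K'=\min\{K,1/\varepsilon\},\qquad q=224,\qquad\kappa=q^2(4r+3),\qquad j=\lfloor\log K'/\log\kappa\rfloor .$$
If $j\ge1$, then $2T\le\kappa^j\le K'$. Proposition 7 with $U=[2T]$ gives $\frac32(\beta+1.1)+1\ge j/2$. Thus $j\le3\beta+6$, which also holds if $j=0$. Since $\kappa\le2^{18}(r+2)\le(r+2)^{19}$, we obtain
$$\frac{\log K'}{\log(r+2)}\le19(3\beta+7).$$

It remains to observe that $\beta^*\ge1$. For this we use an example of Brill et al. (2022), padded with candidates whom nobody approves. Its six ballots are
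$$\{c_1\},\quad\{c_1,c_2\},\quad\{c_2\},\quad\{c_3\},\quad\{c_3,c_4\},\quad\{c_4\}.$$
At size 3 every entitlement is 1, and every committee leaves some voter without an approved member. Together, the two bounds give $1+\log K'/\log(r+2)\le191\beta^*$. ∎

*Proof of Theorem 2, part 1.* Consider a $(2,\beta)$-IR sequence of length $K$ for $A^K$, with average turnover $\bar r$. Put
$$j=\lfloor3(\beta+1)/2\rfloor+1,\qquad q=28(3j)^3,\qquad r=\lceil2\bar r\rceil,$$
and let $T$ be as in Proposition 7.

Suppose that $2T\le K$. Then $[K]$ contains at least $K/(4T)$ disjoint runs of $2T$ consecutive sizes. Within one of them, at most $4T\bar r\le2rT$ members are unseated. Proposition 7 gives
$$\tfrac32(\beta+1)+0.15\ge j-\tfrac13 .$$
Since $\beta$ is an integer, $\frac32(\beta+1)\le j-\frac12$. The left-hand side is therefore at most $j-0.35$, a contradiction.

Hence $K<2T\le2q^{2j}(8\bar r+7)^{j-1}$, and so $\bar r=\Omega(K^{1/(j-1)})$. ∎

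## 4 Rules with Low Turnover

We turn to the upper bounds. First, we convert evenly spread point sets into committees in a way that does not amplify changes. We then construct the point sets. Throughout this section, the profile satisfies VI, and real intervals have the form $(u,v]$.

### 4.1 Picking Rules

Algorithm 1 lets voters at selected places in the order choose one candidate each. The use of evenly spaced voters follows Pierczyński and Skowron (2022). Splitting the seats between the two directions follows the algorithm of Brill et al. (2022).

Voter $i$ *owns* the interval $((i-1)/n,i/n]$. A *picker* is a point of $(0,1]$ together with a direction, left or right. Each picker ranks the candidates approved by its owner above all others. Among the approved candidates, a right picker prefers those whose last supporter comes later. A left picker prefers those whose first supporter comes earlier. All remaining ties are broken by a fixed order of $C$.

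> **Algorithm 1: Committee from a multiset $Q$ of at most $m$ pickers**
>
> 1. Set $W\leftarrow\emptyset$.
> 2. Sort $Q$ by location, with left pickers first at equal locations.
> 3. For each picker in turn, add to $W$ its highest-ranked candidate outside $W$.
> 4. Return $W(Q)=W$.

Clearly $|W(Q)|=|Q|$. Let $Q^{\to}(I)$ and $Q^{\gets}(I)$ be the numbers of right and left pickers in an interval $I$.

**Lemma 8.** *Let $Q$ and $Q'$ be multisets of at most $m$ pickers each.*

1. *We have $|W(Q)\setminus W(Q')|\le|Q\setminus Q'|$.*
2. *Let $S\subseteq A_i$, and let $(u,v]$ be the interval jointly owned by $N(S)$. Then*
$$|W(Q)\cap A_i|\ge\min\big\{|S|,\ Q^{\to}((u,i/n])+Q^{\gets}((i/n,v])\big\}.$$

*Proof.* Part 1 rests on a standard property of serial dictatorship. Suppose first that $Q\subseteq Q'$, and run the two executions side by side. The set taken under $Q$ always remains a subset of the set taken under $Q'$. Indeed, if a common picker takes $c$ under $Q$, then under $Q'$ either $c$ is already taken or the picker takes it too. For general $Q$ and $Q'$, it follows that $W(Q\cap Q')\subseteq W(Q)\cap W(Q')$. This proves part 1.

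For part 2, we may assume that some $c\in S$ is not elected, so that $c$ is available to every picker. The owner of a right picker in $(u,i/n]$ is a voter $i'\le i$ who approves $c$. Since $i$ also approves $c$, this picker takes a candidate who is approved by $i'$ and whose last supporter is at least $i$. By VI, voter $i$ approves that candidate. The argument for left pickers in $(i/n,v]$ is symmetric. ∎

Apply part 2 to a set $S$ that attains $f_i(k)$, and shorten the two intervals if necessary. We obtain adjacent, possibly empty, intervals $I_1,I_2\subseteq(0,1]$ with
$$|I_1|+|I_2|=\frac{f_i(k)}k,\qquad|W(Q)\cap A_i|\ge\min\{f_i(k),\ Q^{\to}(I_1)+Q^{\gets}(I_2)\}.\tag{4}$$

The *grid of size $y$* is the set $\{1/y,2/y,\dots,1\}$, which is empty for $y=0$. It has more than $y|I|-1$ points in any interval $I\subseteq(0,1]$. Unions of grids already give the upper bound for constant additive loss.

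*Proof of Theorem 2, part 2.* Let $K\ge2$, $b=\lfloor\beta/2\rfloor$, and $B=\lceil K^{1/b}\rceil$. For $k\le K$, write $t=\lfloor k/2\rfloor=\sum_{p=0}^{b-1}d_pB^p$ in base $B$. For each $p$, place a left and a right picker at every point of the grid of size $d_pB^p$. If $k$ is odd, add a right picker at $1$. Let $W_k$ be the resulting committee.

For a voter with entitlement $f$, the number of pickers counted in (4) exceeds $tf/k-b\ge(f-1)/2-b$. Twice this number is an integer, and is thus at least $f-2b$. Hence $W_k$ provides $(2,\beta)$-IR.

As $k$ runs from $1$ to $K$, the digit $d_p$ changes at most $K/(2B^p)$ times. Each change removes fewer than $2B^{p+1}$ pickers. The extra picker is removed fewer than $K$ times. By Lemma 8, the average turnover is at most $bB+1$. ∎

### 4.2 Point Sets with Few Deletions

Theorem 1 requires a bound on the deletions at every step, and this bound may not grow with the number of digits. We therefore need a different construction.

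**Theorem 9.** *For every integer $r\ge0$, there are multisets $P_0,P_1,\dots$ of points in $(0,1]$ with $|P_t|=t$ and $|P_t\setminus P_{t+1}|\le r$, such that every interval $I\subseteq(0,1]$ contains at least*
$$t|I|-44-8\log_{r+2}(1+t|I|)$$
*points of $P_t$. The multiset $P_t$ can be computed in time polynomial in $t$ and $r$.*

The van der Corput sequence in base $B$ can incur an error of order $B$ per digit. We replace each of its points by a fixed pattern of insertions and deletions, which lowers this error to a constant. The pattern is the second difference of a rounded parabola, in the spirit of second-order sigma-delta quantization (see Daubechies and DeVore, 2003). It may ask us to delete points that are not present, and the last step of the proof repairs this.

*Proof.* Put $R=r+1$ and $B=r+2$.

**Step 1: The pattern.** For $z\in\mathbb Z$, define
$$G(z)=\left\lfloor\frac{z(z+R)}{2R}\right\rfloor=\frac{z(z+R)}{2R}-\theta(z),\qquad g(z)=G(z)-2G(z-1)+G(z-2).$$
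Increasing $z$ by $R$ increases $z(z+R)/(2R)$ by the integer $z+R$. Thus $\theta$, which takes values in $[0,1)$, has period $R$. From
$$g(z)=1/R-\theta(z)+2\theta(z-1)-\theta(z-2)$$
we read off three facts:

- The integer-valued function $g$ has period $R$ and sums to $1$ over a period.
- We have $g\ge-1$. As some value is positive, the negative values in a period sum to at least $-r$.
- Any $y$ consecutive values of $g$ have a sum within $2$ of $y/R$.

For real $\xi$, let $\nu_\xi$ be the signed measure on $\mathbb R$ with an atom of weight $g(a)$ at $\xi+a/R$ for each $a\in\mathbb Z$. It has period 1 and mass 1 per period.

**Step 2: One digit.** For an integer $d$ with $0\le d\le R$, let $\lambda_d=\sum_{x=0}^{d-1}\nu_{x/B}$. We claim that every interval $I\subseteq\mathbb R$ satisfies
$$\big|\lambda_d(I)-d|I|\big|\le8.\tag{5}$$
We have $a/R+x/B=(a+x)/R-x/(RB)$. Hence the *cell* $((z-1)/R,z/R]$ contains $d$ of the atoms. From right to left, their weights are $g(z),g(z-1),\dots,g(z-d+1)$.

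If $I$ lies within one cell, then $\lambda_d(I)$ is a sum of at most $R$ consecutive values of $g$, and $0\le d|I|\le1$. The error is then at most $3$.

If $I=(z_1/R,z_2/R]$ is a union of cells, telescoping twice gives
$$\lambda_d(I)=G(z_2)-G(z_2-d)-G(z_1)+G(z_1-d).$$
Without the rounding in $G$, this expression would equal $d(z_2-z_1)/R=d|I|$. The error is therefore at most $2$.

Every interval splits into a union of cells and at most two pieces of cells. This proves (5).

**Step 3: All digits.** For an integer $\tau\ge0$ with base-$B$ expansion $\sum_p\tau_pB^p$, let $\chi(\tau)=\sum_p\tau_pB^{-p-1}$. This is the van der Corput sequence. Put
$$\mu_t=\sum_{\tau=0}^{t-1}\nu_{\chi(\tau)},\qquad E(x)=x-26-8\log_B(1+x).$$
We claim that every interval $I\subseteq\mathbb R$ satisfies
$$\mu_t(I)\ge E(t|I|).\tag{6}$$

We may assume $|I|>0$. Write $t=\sum_pd_pB^p$ in base $B$. Say that $\tau<t$ is in *class $p$* if $p$ is the highest digit in which $\tau$ differs from $t$. Class $p$ has $d_pB^p$ members. For some $\xi_p$, their values $\chi(\tau)$ are
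$$\xi_p+yB^{-p}+xB^{-p-1}\qquad(0\le y<B^p,\ \ 0\le x<d_p),$$
with integers $x$ and $y$.

The map $w\mapsto B^p(w-\xi_p)$ sends the atom of weight $g(a)$ belonging to $(x,y)$ to the point
$$\frac{aB^p+yR}{R}+\frac xB .$$
Since $B\equiv1\pmod R$, the map $(a,y)\mapsto aB^p+yR$ is a bijection from $\mathbb Z\times\{0,\dots,B^p-1\}$ to $\mathbb Z$, and $g(aB^p+yR)=g(a)$. So the part of $\mu_t$ that comes from class $p$ is mapped exactly to $\lambda_{d_p}$. By (5), its mass on $I$ is within $8$ of its share $d_pB^p|I|$.

Let $p_0\ge0$ be the smallest integer with $RB^{p_0+1}|I|>1$. A nonempty class $p\ge p_0$ has $B^p\le t$, and so $B^{p-p_0}<B^2t|I|$. There are thus at most $3+\log_B(1+t|I|)$ such classes, and each loses at most $8$.

If $p_0\ge1$, we treat the classes $p<p_0$ together. They have fewer than $B^{p_0}$ members, so their share of $t|I|$ is at most $B^{p_0}|I|\le1$. All these members agree with $t$ from digit $p_0$ upwards. By the bijection above, with $p_0$ in place of $p$, their atoms occupy distinct points of a translate of $\frac1{RB^{p_0}}\mathbb Z$. As $|I|\le1/(RB^{p_0})$, the interval $I$ contains at most one of these atoms, and its weight is at least $-1$. These classes therefore lose at most $2$ in total. This proves (6).

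**Step 4: Removing negative weights.** Let $\mu$ be a signed measure of period 1 with finitely many atoms per period, integer weights, and mass $t\ge0$ per period. Choose an integer-valued $F$ with $F(v)-F(u)=\mu((u,v])$ for all $u<v$, and put
$$\tilde F(v)=\max_{u\le v}F(u).$$
The maximum exists because $F(u-1)=F(u)-t\le F(u)$. The function $\tilde F$ is a nondecreasing, right-continuous, integer-valued step function with $\tilde F(v+1)=\tilde F(v)+t$. Its jumps in $(0,1]$ thus define a multiset $P(\mu)$ of exactly $t$ points. The multiplicity of $v$ in $P(\mu)$ is
$$\max\Big\{0,\ \min_{u<v}\mu((u,v])\Big\}.$$
Consequently, $\mu\le\mu'$ implies $P(\mu)\subseteq P(\mu')$.

Define $P_t=P(\mu_t)$. Let $\mu'$ be $\mu_t$ plus the positive part of $\nu_{\chi(t)}$. Then $\mu'\ge\mu_t$ and $\mu'\ge\mu_{t+1}$. By Step 1, $\mu'$ has mass at most $t+1+r$ per period. Both $P_t$ and $P_{t+1}$ lie in $P(\mu')$, and so
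$$|P_t\setminus P_{t+1}|\le|P(\mu')|-|P_{t+1}|\le r.$$

Finally, take $\mu=\mu_t$ and $I=(u,v]\subseteq(0,1]$. Choose $u'\le u$ with $\tilde F(u)=F(u')$, and put $x=t|I|$ and $y=t(u-u')\ge0$. By (6), the number of points of $P_t$ in $I$ is
$$\tilde F(v)-\tilde F(u)\ge\mu_t((u',v])\ge E(x+y)\ge E(x)+y-8\log_2(1+y)\ge E(x)-18 .$$
This is the claimed bound. To compute $P_t$, it suffices to sort and scan the at most $2tR$ atoms in two consecutive periods. ∎

Applied to $(0,s]$ and $(s,1]$, Theorem 9 bounds the error of the count on $(0,s]$ in both directions. Theorem 5 with $q=224$ and $\rho=2r+2$, together with the trivial error $1/2$ for a single point, gives a matching lower bound. Hence the optimal discrepancy over $T$ steps, with at most $r$ deletions per step, is $\Theta(1+\log T/\log(r+2))$.

### 4.3 Upper Bounds

For each $r$, a single rule attains the bound of Theorem 1 for all $K$ and $\varepsilon$.

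**Theorem 10.** *For every integer $r\ge0$ and every VI profile, one can compute, in time polynomial in $n$, $m$, and $r$, a committee sequence $(W_1,\dots,W_m)$ with turnover at most $r$ such that, for all $i$ and $k$,*
$$2|W_k\cap A_i|+177+32\log_{r+2}(1+f_i(k))\ge f_i(k).$$

*Proof.* Take the multisets of Theorem 9. Let $Q_k$ consist of right pickers at $P_{\lceil k/2\rceil}$ and left pickers at $P_{\lfloor k/2\rfloor}$, and put $W_k=W(Q_k)$. From $k$ to $k+1$, only one of the two multisets changes. By Lemma 8, the turnover is at most $r$.

Let $f=f_i(k)$, and let $I_1,I_2$ be as in (4). Both $\lceil k/2\rceil|I_1|$ and $\lfloor k/2\rfloor|I_2|$ are at most $f$. Theorem 9 therefore gives
$$Q_k^{\to}(I_1)+Q_k^{\gets}(I_2)\ge\lfloor k/2\rfloor\frac fk-88-16\log_{r+2}(1+f).$$
The claim follows from (4) and $\lfloor k/2\rfloor f/k\ge(f-1)/2$. ∎

*Proof of the upper bound in Theorem 1.* Since $f_i(k)\le K$ for $k\le K$, Theorem 10 gives $\beta^*\le177+32\log_{r+2}(1+K)$ for every $\varepsilon\ge0$.

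Now let $0<\varepsilon\le1$, and write $f=f_i(k)$. Multiply the inequality of Theorem 10 by $1+\varepsilon/2\le3/2$, and use $1+f\le(1+\varepsilon f)/\varepsilon$. This yields
$$(2+\varepsilon)|W_k\cap A_i|\ge f-266-48\log_{r+2}\frac1\varepsilon+\Big(\frac{\varepsilon f}2-48\log_2(1+\varepsilon f)\Big).$$
The term in parentheses is bounded below by an absolute constant. Hence $\beta^*=O(1+\log_{r+2}(1/\varepsilon))$. The smaller of the two bounds is the one claimed. ∎

## 5 Relation to Extended Justified Representation

Since IR implies EJR, one might expect some EJR committee to approximate IR well on VI profiles. The window profile shows that this fails. Its central voters all approve the middle position, whereas approximate IR pushes seats towards both ends of the line.

**Theorem 11.**

1. *For $k\ge2$, every committee for $(A^k,k)$ that provides both EJR and $(\alpha,\beta)$-IR satisfies $\alpha+2\beta\ge k-3$.*
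2. *Fix $\alpha,\gamma\ge1$. There are constants $\beta,\delta$ such that every VI election has a committee providing both $(\alpha,\beta)$-IR and $(\gamma,\delta)$-EJR if and only if*
$$\alpha\ge2\qquad\text{and}\qquad\frac1\alpha+\frac1\gamma\le1.$$
*In that case, one can take $\beta=3\alpha$ and $\delta=\gamma$.*

*Proof.* Let $k\ge2$, and let $W$ provide $(\alpha,\beta)$-IR and $(\gamma,\delta)$-EJR for $(A^k,k)$. The central voters make up at least a fraction $M/(M+1)\ge(k-1)/k$ of the electorate. They all approve the $k$ candidates at position $M$, so they form a $(k-1)$-cohesive group.

Each central voter approves $Y(W,s)$ winners for some $s\in[0,1)$. By Lemma 3,
$$Y(W,s)=k-X(W,s)-Z(W,s)\le k-\frac{k-2\hat\beta}\alpha .$$
Therefore
$$\gamma\Big(k-\frac{k-2\hat\beta}{\alpha}\Big)+\delta\ge k-1.\tag{7}$$
For $(\gamma,\delta)=(1,0)$, this reads $\alpha+2\hat\beta\ge k$, which proves part 1.

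For necessity in part 2, divide (7) by $k$ and let $k\to\infty$. This gives $\gamma(1-1/\alpha)\ge1$. Adding the three inequalities of Lemma 3 gives $\alpha k\ge2k-3\hat\beta$ for all $k\ge2$, and hence $\alpha\ge2$.

For sufficiency, put $k_1=k-\lfloor k/\alpha\rfloor$ and $k_2=\lfloor k/\alpha\rfloor$. The two conditions imply
$$k_1\ge k(1-1/\alpha)\ge\max\{k/\alpha,\ k/\gamma\}.$$
Run Algorithm 1 with right pickers on the grid of size $k_1$ and left pickers on the grid of size $k_2$. For any voter $i$, the number of pickers counted in (4) is at least
$$k_1|I_1|+k_2|I_2|-2\ge f_i(k)/\alpha-3 .$$
So the committee provides $(\alpha,3\alpha)$-IR.

Finally, consider an $\ell$-cohesive group. Let $S$ be a set of $\ell$ candidates approved by all its members, and let $i$ be its last member. The interval $(u,i/n]$ of Lemma 8 contains the intervals owned by the group, so its length is at least $\ell/k$. It thus contains at least $\ell/\gamma-1$ right pickers. By Lemma 8, voter $i$ approves at least $\ell/\gamma-1$ winners, and the committee provides $(\gamma,\gamma)$-EJR. ∎

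Part 1 applies to every rule that satisfies EJR. These include Proportional Approval Voting, the Method of Equal Shares, and all rules that select core-stable committees. Brill et al. (2022) showed that the first two can violate $(2,4)$-IR on VI profiles. By Theorem 11, all of these rules have a worst-case additive loss of $\Omega(k)$ for every constant factor.

## 6 Discussion

On voter interval profiles, the $(2,4)$-IR guarantee can be combined neither with committee monotonicity nor with EJR, and no larger additive constant helps. The two obstacles differ in severity. Monotonicity can be restored by an arbitrarily small increase $\varepsilon$ in the factor, at an additive cost of order $1+\log(1/\varepsilon)$. EJR cannot be restored by any constant relaxation of IR. At IR factor 2, with constant additive losses, the best factor that can be guaranteed for EJR is also 2.

Our turnover bounds are asymptotic, and their constants are too large to be informative for small committees. Theorem 1 is tight up to a constant factor in the additive loss, but this does not determine the turnover exponent for a fixed loss. For $(2,4)$-IR, the exponent of the optimal average turnover lies between $1/7$ and $1/2$, and we leave its exact value open.
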